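# Superlinear Convergence of a Smoothing Newton Algorithm for Subanalytic $P_0$ Complementarity Problems with a Nonempty Bounded Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complementarity problem for $F:\Re^n\to\Re^n$ asks for $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. For affine $P_0$-functions, Huang, Qi and Sun gave a smoothing Newton algorithm that converges sub-quadratically under a nonsingularity condition, and quadratically under monotonicity and strict complementarity. We obtain fast convergence without these conditions, and for nonlinear $F$.

Let $F$ be a locally Lipschitz $P_0$-function, and let the solution set be nonempty, and bounded unless $F$ is monotone. Suppose that $F$ is subanalytic, for example affine, polynomial or real analytic. No error bound is assumed. We prove the following: (i) a smoothing Newton algorithm that eventually solves exactly one linear system per iteration converges from every starting point to a solution, with a problem-dependent $Q$-order greater than one; (ii) if $F$ is continuously differentiable, a variant converges $Q$-quadratically, eventually using one matrix factorization and a bounded, problem-dependent number of back-substitutions per iteration; (iii) if $F$ is affine, an added projection step gives an exact solution after finitely many iterations; and (iv) if $F$ is monotone or the solution is unique, subanalyticity can be replaced in (i) and (ii) by $C^\infty$ smoothness and a Hölder error bound with an arbitrary exponent near the least-norm solution. Finitely many start-up problems must also be solved, by damped Newton steps if $F$ is continuously differentiable and by any convergent method otherwise.

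**Keywords** Complementarity problem, $P_0$-function, smoothing Newton method, degenerate solution, subanalytic function, superlinear convergence.

# 1 Introduction

Smoothing Newton methods replace a complementarity problem by a family of better behaved equations, and apply Newton's method while the smoothing parameter tends to zero. The smoothing function used most often is due to Chen and Harker [3], Kanzow [13] and Smale [21]. The classical local theory has two branches. Qi, Sun and Zhou [18] assume that the generalized Jacobians at the solution are nonsingular, which excludes multiple solutions. Tseng [24] allows multiple solutions, but needs monotonicity and strict complementarity.

Huang, Qi and Sun [11] covered both branches with one algorithm for the linear complementarity problem (LCP). It solves one linear system per iteration, and its iterates are bounded if the matrix is a $P_0$-matrix and the solution set is nonempty and bounded. Its $Q$-order is $2-t$, with a parameter $t\in(0,1)$, under nonsingularity. It converges quadratically if the matrix is positive semidefinite and an accumulation point is strictly complementary. They asked how their algorithm or its variants behave when there are multiple solutions and strict complementarity fails.

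Several other results address such problems. For LCPs with sufficient matrices, Stoer, Wechs and Mizuno [22] gave interior-point methods of high order, and Sun and Huang [23] gave a smoothing Newton algorithm with finite termination. A hybrid method that terminates on $P_0$-LCPs under further assumptions is given in [12].

For nonlinear problems, the usual substitute for nonsingularity is an error bound. Dan, Yamashita and Fukushima [4] treat monotone problems under a Lipschitzian error bound. The LP-Newton method [6] converges locally quadratically under a piecewise Lipschitzian error bound [10]. Lee and Wright [14] recently proved superlinear convergence of proximal Newton-like methods under a Hölder error bound, with conditions that force its exponent to exceed $1/2$. Such error bounds already fail for $F(x)=x^3$. Deflation [15] handles singularities of this kind at isolated roots of polynomial equations, but uses higher derivatives.

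We consider the problem of finding $x\in\Re^n$ such that

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

**Throughout the paper, $F:\Re^n\to\Re^n$ is a locally Lipschitz $P_0$-function.** The latter means that for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. Monotone functions have this property, and so does $F(x)=Mx+q$ with a $P_0$-matrix $M$.

Suppose that the solution set is nonempty, and bounded unless $F$ is monotone. We prove the following results.

- If $F$ is subanalytic, the whole sequence generated by Algorithm 2.1 converges to a solution with a $Q$-order greater than one. After finitely many start-up problems, each iteration solves exactly one linear system and uses only first-order information (Theorem 4.1). Nonsingularity, uniqueness, strict complementarity and error bounds are not assumed.
- If $F$ is also continuously differentiable, Algorithm 5.1 attains $Q$-order two, or any prescribed order. It eventually uses one factorization and a bounded number of back-substitutions per iteration (Theorem 5.1).
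- If $F$ is monotone or the solution is unique, subanalyticity can be replaced in both statements by $C^\infty$ smoothness and a Hölder error bound near the least-norm solution. The exponent may be arbitrarily small, but the error bound cannot simply be dropped (Proposition 4.1).
- For the LCP, an added projection step gives an exact solution after finitely many iterations (Theorem 5.2). Thus the hypotheses that give only boundedness of the iterates in [11] suffice for all three conclusions.

We know of no earlier globally and superlinearly convergent method for these nonlinear classes that has bounded work per iteration and uses only first derivatives. The results are asymptotic and assume exact arithmetic. The order of Algorithm 2.1 and the number of back-substitutions of Algorithm 5.1 depend on the problem and the starting point. The former may be close to one and the latter may be large. Our algorithms differ from that of [11], about which we make no new claim.

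The algorithms extrapolate a regularized smoothing path in a fractional power of its parameter. Regularization of $P_0$ problems is studied in [7, 19], and extrapolation of paths goes back to Fiacco and McCormick [9]. Fractional powers are the basis of the power series endgame of Morgan, Sommese and Wampler [17], and square roots are used in [22]. What we add is a proof that a single Newton step can sustain a superlinear decrease of the parameter, even for nonsmooth or nonanalytic $F$, together with a test that finds suitable exponents after finitely many trials.

Section 2 states the algorithm and Section 3 treats its global behavior. Section 4 proves superlinear convergence. Section 5 deals with quadratic convergence and finite termination, and Section 6 concludes.

We write $\mathcal S$ for the solution set of (1.1), $\|\cdot\|$ for the Euclidean norm, $z=(\mu,x)$ and $z^k=(\mu_k,x^k)$. The set $\partial_BF(x)$ consists of all limits of Jacobians $F'(y)$ as $y\to x$ through points of differentiability. It is nonempty, and equals $\{F'(x)\}$ if $F$ is continuously differentiable. Constants in $O(\cdot)$ may depend on $F$ and on fixed exponents, but not on $\mu$ or $k$.

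# 2 A Smoothing Newton Algorithm

We use the Chen–Harker–Kanzow–Smale function

$$\phi(\mu,a,b)=a+b-\sqrt{(a-b)^2+4\mu^2}.$$

For $\mu>0$, its first partial derivatives are at most 2 in absolute value, and its second partial derivatives are $O(1/\mu)$. Moreover,

$$\phi(\mu,a,b)=2c\iff a>c,\quad b>c,\quad (a-c)(b-c)=\mu^2. \tag{2.1}$$

Define

$$G_i(\mu,x):=\phi(\mu,x_i,F_i(x)+\mu x_i)\quad(i=1,\dots,n),\qquad H(z):=(\mu,G(z)). \tag{2.2}$$

The function $G$ is Lipschitz on bounded sets, and $G(0,x)=2\min\{x,F(x)\}$. Hence $H(z)=0$ if and only if $\mu=0$ and $x\in\mathcal S$.

For $\mu>0$, put $s=F(x)+\mu x$ and $\xi_i=(x_i-s_i)/\sqrt{(x_i-s_i)^2+4\mu^2}$. Let $D=\mathrm{diag}(1-\xi_i)$ and $E=\mathrm{diag}(1+\xi_i)$. Our Newton matrices are the elements of

$$\mathcal V(\mu,x):=\{D+E(W+\mu I):W\in\partial_BF(x)\}.$$

Where $F$ is continuously differentiable, the only element is the partial Jacobian $G_x(\mu,x)$. The next lemma uses standard arguments for regularized $P_0$ problems; compare [7].

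**Lemma 2.1** *Let $\mu\in(0,1]$.*

*(i) Every $V\in\mathcal V(\mu,x)$ is nonsingular, and $\|V^{-1}\|=O(\mu^{-n})$ uniformly for $x$ in a bounded set.*

*(ii) $G(\mu,\cdot)$ is a homeomorphism of $\Re^n$ onto itself.*

**Proof.** (i) Let $F$ be differentiable at $y$, and let $h\ne0$. Apply the $P_0$ property to $y+th$ and $y$, and let $t\downarrow0$. This gives an index with $h_i\ne0$ and $h_i(F'(y)h)_i\ge0$, which characterizes $P_0$-matrices [8]. By taking limits, every $W\in\partial_BF(x)$ is a $P_0$-matrix, and so is $EW$.

The diagonal entries of $\Lambda:=D+\mu E$ are at least $2\mu$. Therefore

$$\det V=\det(EW+\Lambda)=\sum_{J\subseteq\{1,\dots,n\}}\det\big((EW)_{JJ}\big)\prod_{i\notin J}\Lambda_{ii}\ge(2\mu)^n.$$

The entries of $V$ are bounded for bounded $x$, so Cramer's rule proves (i).

(ii) Suppose that $G(\mu,x)=G(\mu,y)$. By (2.1),

$$(x_i-y_i)\big(F_i(x)-F_i(y)+\mu(x_i-y_i)\big)\le0\quad\text{for all } i.$$

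The $P_0$ property then forces $x=y$.

Next, suppose that $\|x^l\|\to\infty$ while $G(\mu,x^l)$ stays bounded. Then $\min\{x^l,F(x^l)+\mu x^l\}$ is bounded, so $x^l$ is bounded below. Along a subsequence, $x_i^l\to+\infty$ for $i$ in a nonempty set $J$, and the other components are bounded. Let $y^l$ be obtained from $x^l$ by setting the components in $J$ to zero. Along a further subsequence, the $P_0$ property gives a fixed $i\in J$ with $F_i(x^l)\ge F_i(y^l)$. Since $y^l$ is bounded, $\min\{x_i^l,F_i(x^l)+\mu x_i^l\}\to+\infty$, a contradiction.

Thus $G(\mu,\cdot)$ is continuous, injective and proper. Its image is closed, and it is an open map by invariance of domain. This proves (ii). $\square$

We denote the unique zero of $G(\mu,\cdot)$ by $x(\mu)$, and call $x(\cdot)$ the *path*. The accuracy of an iterate is measured by the condition

$$\|G(\mu,x)\|\le\mu^\nu. \tag{2.3}$$

A *corrector* is any finite procedure that, given $\mu\in(0,1)$ and $\nu$, returns a point satisfying (2.3). If $F$ is continuously differentiable, we use the damped Newton method, started at the current iterate, with fixed $\delta,\sigma\in(0,1)$. Until (2.3) holds, it solves $G_x(\mu,x)\Delta x=-G(\mu,x)$ and replaces $x$ by $x+\alpha\Delta x$, where $\alpha$ is the largest of $1,\delta,\delta^2,\dots$ with

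$$\|G(\mu,x+\alpha\Delta x)\|\le(1-\sigma\alpha)\|G(\mu,x)\|. \tag{2.4}$$

For nonsmooth $F$ we do not claim that this method works, and any corrector may be used. One always exists, since testing the points of a dense sequence terminates.

Fix a list of integer pairs $(p,\nu)$ with $p\ge1$ and $\nu\ge2$ in which *every such pair occurs infinitely often*. For example, list all pairs with $p+\nu\le3$, then all pairs with $p+\nu\le4$, and so on. We write $d_k:=\|z^k-z^{k-1}\|$.

**Algorithm 2.1** *(A Smoothing Newton Algorithm with Extrapolation)*

**Step 0** Choose $x^0\in\Re^n$ and $\mu_0\in(0,1)$. Set $k:=0$.

**Step 1** Take the next pair $(p,\nu)$ of the list. Set $m:=p\nu$, $\rho:=1+1/m^2$ and $r:=1+2/m^2$.

**Step 2** Repeat the following $m$ times: set $\mu_{k+1}:=\mu_k^r$, use the corrector to find $x^{k+1}$ such that $z^{k+1}$ satisfies (2.3), and set $k:=k+1$.

**Step 3** Set $\hat\mu:=\mu_k^r$. Let $Y:\Re\to\Re^n$ be the polynomial of degree less than $m$ with

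$$Y(\mu_i^{1/p})=x^i,\qquad i=k-m+1,\dots,k.$$

Set $y:=Y(\hat\mu^{1/p})$, choose $V\in\mathcal V(\hat\mu,y)$, and solve

$$G(\hat\mu,y)+V\Delta x=0. \tag{2.5}$$

Set $\hat x:=y+\Delta x$ and $\hat z:=(\hat\mu,\hat x)$.

**Step 4** If $\hat z$ satisfies (2.3) and

$$d_k\le\tfrac12,\qquad \|\hat z-z^k\|\le d_k^{\rho}, \tag{2.6}$$

set $z^{k+1}:=\hat z$ and $k:=k+1$, and go to Step 3. Otherwise discard $\hat z$ and go to Step 1.

**Remark 2.1** We call the work from one execution of Step 1 to the next a *cycle*. The integer $p$ is a guess for the denominator of the fractional powers in the expansion of the path, and $\nu$ is a guess for the accuracy needed to follow it. A pass through Steps 3 and 4 uses two values of $F$, one element of $\partial_BF$ and one linear system of order $n$.

**Lemma 2.2** *If $F$ is continuously differentiable, the damped Newton method is a corrector. With any corrector, Algorithm 2.1 is well-defined and generates an infinite sequence.*

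**Proof.** Fix $\mu$. By Lemma 2.1, the initial level set of $\|G(\mu,\cdot)\|$ is compact, and $\|\Delta x\|\le C\|G(\mu,x)\|$ on it for some $C$. Since $G_x(\mu,\cdot)$ is uniformly continuous on bounded sets,

$$\|G(\mu,x+\alpha\Delta x)\|\le(1-\alpha+o(\alpha))\|G(\mu,x)\|$$

uniformly on the level set. The step sizes in (2.4) are therefore bounded away from zero, and (2.3) is reached after finitely many steps.

Equation (2.5) is uniquely solvable by Lemma 2.1. Every cycle produces at least two iterates, so the sequence is infinite. $\square$

# 3 Global Convergence

**Theorem 3.1** *The sequence generated by Algorithm 2.1 satisfies $\mu_k\downarrow0$ and*

$$\mu_k\le\|H(z^k)\|\le2\mu_k\qquad(k\ge1). \tag{3.1}$$

*In particular, every accumulation point of $\{x^k\}$ solves (1.1).*

**Proof.** The sequence $\{\mu_k\}$ is strictly decreasing. Either there is a last cycle, or the pair $(1,2)$ is used infinitely often. In both cases one fixed exponent $r>1$ is applied infinitely often, so $\mu_k\to0$. The bounds (3.1) follow from (2.3), and the last claim follows from the continuity of $H$. $\square$

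To keep the path bounded, we use the following assumption.

**Assumption 3.1** *Either (a) $\mathcal S$ is nonempty and bounded, or (b) $\mathcal S$ is nonempty and $F$ is monotone.*

A continuous map $\Re^n\to\Re^n$ is *weakly univalent* if it is the limit, uniformly on bounded sets, of continuous injective maps. We need the following case of a theorem of Ravindran and Gowda, which plays the same role in [11].

**Lemma 3.1** *[19, Theorem 2.5] Let $g$ be weakly univalent, with $g^{-1}(0)$ nonempty and compact. Put $\Omega=\{x:\mathrm{dist}(x,g^{-1}(0))<1\}$. There is $\varepsilon>0$ such that every weakly univalent $h$ with $\sup_{\bar\Omega}\|h-g\|<\varepsilon$ has all its zeros in $\Omega$.*

If $F$ is monotone, $\mathcal S$ is closed and convex [8]. Whenever $\mathcal S$ is nonempty and convex, $\bar x$ denotes its element of least norm.

**Theorem 3.2** *Under Assumption 3.1, $x(\mu)$ is bounded as $\mu\downarrow0$, and $\mathrm{dist}(x(\mu),\mathcal S)\to0$. In case (a), the sequence $\{z^k\}$ is bounded. In case (b),*

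$$\|x(\mu)-\bar x\|^2\le n\mu+\|\bar x\|\,\mathrm{dist}(x(\mu),\mathcal S). \tag{3.2}$$

**Proof.** (a) The maps $G(\mu,\cdot)-c$ with $\|c\|\le\mu$ are injective. They tend to $G(0,\cdot)$ uniformly on bounded sets as $\mu\downarrow0$. By Lemma 3.1, for small $\mu$ every $x$ with $\|G(\mu,x)\|\le\mu$ is within distance 1 of $\mathcal S$. This covers both the path and the iterates.

(b) Let $x=x(\mu)$ and $s=F(x)+\mu x$. By (2.1), we have $x>0$, $s>0$ and $x^Ts=n\mu^2$. Monotonicity gives

$$0\le(x-\bar x)^T(s-\mu x-F(\bar x))\le n\mu^2-\mu x^T(x-\bar x).$$

Hence $x^T(x-\bar x)\le n\mu$, which bounds $x$. Let $u$ be the projection of $x$ onto $\mathcal S$. Since $\bar x^T(u-\bar x)\ge0$,

$$\|x-\bar x\|^2=x^T(x-\bar x)-\bar x^T(x-u)-\bar x^T(u-\bar x)\le n\mu+\|\bar x\|\|x-u\|.$$

In both cases the path is bounded and its accumulation points are zeros of $G(0,\cdot)$. Thus $\mathrm{dist}(x(\mu),\mathcal S)\to0$. $\square$

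# 4 Superlinear Convergence with One Linear System per Iteration

We now assume one of two further conditions on $F$.

**Assumption 4.1** *One of the following holds.*

*(A) $F$ is subanalytic, that is, its graph is a subanalytic set [1].*

*(B) $F$ is monotone or $\mathcal S$ is a singleton. In a neighborhood of $\bar x$, the function $F$ is of class $C^\infty$ and, for some $C,b>0$,*

$$\mathrm{dist}(x,\mathcal S)\le C\|\min\{x,F(x)\}\|^b. \tag{4.1}$$

Real analytic and semialgebraic functions satisfy (A). In particular, every LCP does. In case (B), Theorem 3.2 shows that $x(\mu)\to\bar x$.

Below, *definable* means definable in the o-minimal structure $\Re_{\rm an}$ of globally subanalytic sets [5]. This class contains all semialgebraic sets and all bounded subanalytic sets. It is closed under first-order definitions, and hence under taking derivatives, closures and suprema. We use three known facts.

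**Lemma 4.1** *(i) (Puiseux expansion; see [1, 5].) Let $f:(0,\varepsilon)\to\Re^l$ be bounded and definable. For some integer $p\ge1$, $f(t^p)$ agrees for small $t>0$ with a function that is analytic at $0$.*

*(ii) (Uniform asymptotics; Miller [16], see also [5].) Let $f:A\times(0,1]\to\Re$ be definable. There is a finite set of exponents with the following property. For each $a\in A$, either $f(a,\tau)=0$ for all small $\tau$, or $f(a,\tau)/\tau^e$ has a finite nonzero limit as $\tau\downarrow0$ for some $e$ in this set.*

*(iii) (Semismoothness; Bolte, Daniilidis and Lewis [2].) If $F$ is locally Lipschitz and subanalytic, then for every $x$,*

$$\sup_{W\in\partial_BF(y)}\|F(y)-F(x)-W(y-x)\|=o(\|y-x\|)\qquad(y\to x).$$

We first show that the region in which Newton's method converges fast to $x(\mu)$ shrinks at most like a power of $\mu$.

**Lemma 4.2** *Under Assumptions 3.1 and 4.1, there are an integer $N\ge1$ and a number $\gamma>0$ such that the following hold for all small $\mu>0$.*

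*(i) If $\|y-x(\mu)\|\le\mu^N$ and $V\in\mathcal V(\mu,y)$, then*

$$\|y-V^{-1}G(\mu,y)-x(\mu)\|\le\|y-x(\mu)\|^{1+\gamma}.$$

*(ii) If $y\in\Re^n$ and $\|G(\mu,y)\|<\mu^{2N}$, then $\|y-x(\mu)\|\le\mu^{-N}\|G(\mu,y)\|$.*

**Proof.** (i) We use the identity

$$y-V^{-1}G(\mu,y)-x(\mu)=-V^{-1}\big[G(\mu,y)-G(\mu,x(\mu))-V(y-x(\mu))\big]. \tag{4.2}$$

In case (B), $G_x(\mu,\cdot)$ is Lipschitz near $\bar x$ with constant $O(1/\mu)$. By Lemma 2.1, the norm of (4.2) is $O(\mu^{-n-1}\|y-x(\mu)\|^2)$. We may therefore take $\gamma=1/2$ and $N=2n+3$.

In case (A), choose $\bar\mu\in(0,1]$ and a closed ball that contains all points within distance 2 of $\{x(\mu):0<\mu\le\bar\mu\}$. The restriction of $F$ to this ball is definable. Hence so are the path on $(0,\bar\mu]$ and the function

$$\omega(\mu,\tau):=\sup\{\|y-V^{-1}G(\mu,y)-x(\mu)\|:\ \|y-x(\mu)\|=\tau,\ V\in\mathcal V(\mu,y)\}$$

on $(0,\bar\mu]\times(0,1]$. This function is finite by Lemma 2.1.

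For fixed $\mu$, the function $\phi(\mu,\cdot,\cdot)$ is smooth. Lemma 4.1(iii) and (4.2) thus give $\omega(\mu,\tau)=o(\tau)$. Consequently, every exponent that occurs when Lemma 4.1(ii) is applied to $\omega$ exceeds one. There are finitely many of them, so we can choose $\gamma>0$ with $1+\gamma$ smaller than all of them. Then

$$\tau_0(\mu):=\sup\{\tau'\in(0,1]:\omega(\mu,\tau)\le\tau^{1+\gamma}\text{ for all }\tau\in(0,\tau']\}$$

is positive, bounded and definable. By Lemma 4.1(i), $\tau_0(\mu)>\mu^N$ for some integer $N$ and all small $\mu$. This proves (i).

(ii) Part (i) remains true if $N$ is increased, so assume $N\ge n+1$. Let $\mu$ be small and $\|y-x(\mu)\|\le\mu^N$. Then $\|V^{-1}\|\le\frac12\mu^{-N}$ and $\mu^{N\gamma}\le\frac12$. By (i),

$$\|y-x(\mu)\|\le2\|V^{-1}G(\mu,y)\|\le\mu^{-N}\|G(\mu,y)\|. \tag{4.3}$$

In particular, $\|G(\mu,y)\|\ge\mu^{2N}$ on the sphere $\|y-x(\mu)\|=\mu^N$. The set $\{y:\|G(\mu,y)\|<\mu^{2N}\}$ is connected by Lemma 2.1(ii). It contains $x(\mu)$ and does not meet this sphere. It therefore lies inside the sphere, where (4.3) holds. $\square$

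Next, the path has an expansion to every order in one fixed fractional power of $\mu$.

**Lemma 4.3** *Under Assumptions 3.1 and 4.1, there is an integer $p\ge1$ with the following property. For every integer $L\ge1$ there is a polynomial $\pi_L:\Re\to\Re^n$ of degree less than $pL$ such that*

$$x(\mu)=\pi_L(\mu^{1/p})+O(\mu^L). \tag{4.4}$$

**Proof.** In case (A), the path is bounded and definable for small $\mu$. It suffices to truncate the series given by Lemma 4.1(i).

Consider case (B). Since $G$ is Lipschitz on bounded sets, $\|G(0,x(\mu))\|=O(\mu)$. By (4.1), and by (3.2) if $F$ is monotone, we have $\|x(\mu)-\bar x\|=O(\mu^a)$ for some $a\in(0,1]$.

Let $\tilde G$ be defined as in (2.2), with $F$ replaced by a Taylor polynomial of $F$ at $\bar x$. For any given $K$, a sufficiently high degree ensures that

$$\|\tilde G(\mu,y)-G(\mu,y)\|+\|\tilde G_x(\mu,y)-G_x(\mu,y)\|=O(\mu^K)\quad\text{for }\|y-x(\mu)\|\le\mu. \tag{4.5}$$

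We use this estimate twice.

First, we find $p$. Take $K=N+2n+3$ and $V=G_x(\mu,x(\mu))$. Consider the map $y\mapsto y-V^{-1}\tilde G(\mu,y)$ on the closed ball with center $x(\mu)$ and radius $\mu^{n+2}$. Its derivative has norm $O(\mu^{-n}(\mu^{n+1}+\mu^K))=O(\mu)$, and it moves the center by $O(\mu^{N+n+3})$. So for $\mu$ in some interval $(0,\varepsilon)$, it is a contraction of the ball into itself. Hence $\tilde G(\mu,\cdot)$ has a unique zero $\tilde x(\mu)$ in the ball. This zero is an interior point, $\tilde G_x$ is nonsingular there, and

$$\|\tilde x(\mu)-x(\mu)\|=O(\mu^{N+n+3}).$$

By the implicit function theorem and uniqueness, $x(\cdot)$ and $\tilde x(\cdot)$ are continuous, and the graph of $\tilde x$ is relatively open in the semialgebraic set

$$\{(\mu,y):0<\mu<\varepsilon,\ \tilde G(\mu,y)=0\}.$$

The graph is also relatively closed and connected. It is thus a connected component of this set, and so it is semialgebraic. Lemma 4.1(i), applied to $\tilde x$, gives an integer $p$ and a function $X$, analytic at $0$, such that

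$$x(t^p)=X(t)+O(t^{p\ell})\qquad(t\downarrow0) \tag{4.6}$$

holds with $\ell=N+1$.

Second, we increase $\ell$ without changing $p$. Suppose that (4.6) holds for some real $\ell>N$, and put $\mu=t^p$. By Lemma 4.2(i), a Newton step for $G(\mu,\cdot)$ from $X(t)$ ends within $O(\mu^{(1+\gamma)\ell})$ of $x(\mu)$. Choose a new $\tilde G$ satisfying (4.5) with $K\ge(1+\gamma)\ell+2n$. By Lemma 2.1, the point

$$X^+(t):=X(t)-\tilde G_x(t^p,X(t))^{-1}\tilde G(t^p,X(t))$$

differs from that Newton point by $O(\mu^{K-2n})$. It is therefore also within $O(\mu^{(1+\gamma)\ell})$ of $x(\mu)$.

Every radicand in the formula for $X^+$ has the form $f(t)^2+4t^{2p}$ with $f$ analytic. Such a function equals $t^{2e}g(t)$ with an integer $e\ge0$, $g$ analytic and $g(0)>0$. Its square root agrees with an analytic function for small $t>0$. Hence $X^+$ agrees for small $t>0$ with a function meromorphic at $0$. Since $X^+$ is bounded, this function is analytic.

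Thus (4.6) holds with $X^+$ and $(1+\gamma)\ell$ in place of $X$ and $\ell$. Repeat this until $\ell\ge L$, and truncate the Taylor series to obtain (4.4). $\square$

The expansion makes the test (2.6) automatic for accurate iterates.

**Lemma 4.4** *Suppose that Assumptions 3.1 and 4.1 hold. Fix an integer $\nu>2N$ and numbers $1<\rho<r$. Let $z^-$, $z$ and $z^+$ satisfy (2.3) and have first components $\mu$, $\mu^r$ and $\mu^{r^2}$, respectively. If $\mu$ is sufficiently small, then*

$$\|z-z^-\|\le\tfrac12,\qquad\|z^+-z\|\le\|z-z^-\|^\rho.$$

**Proof.** The polynomial curve $t\mapsto(t^p,\pi_2(t))$ has the form $\bar z+ct^j+O(t^{j+1})$ with $c\ne0$ and $1\le j\le p$. Put $a=j/p\le1$. By Lemma 4.2(ii), a point $(\mu',x')$ that satisfies (2.3), with $\mu'$ small, has $\|x'-x(\mu')\|\le(\mu')^2$. By (4.4),

$$(\mu',x')=\bar z+c(\mu')^a+o((\mu')^a)$$

uniformly over such points. It follows that $\|z-z^-\|=(\|c\|+o(1))\mu^a$ and $\|z^+-z\|=(\|c\|+o(1))\mu^{ar}$. Since $r>\rho$, both inequalities hold for small $\mu$. $\square$

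We can now prove the main result.

**Theorem 4.1** *Let $F$ be a locally Lipschitz $P_0$-function, and suppose that Assumptions 3.1 and 4.1 hold. For every starting point and every corrector, Algorithm 2.1 has only finitely many cycles. Let $r>\rho>1$ be the exponents of the last cycle. Then:*

*(i) for all large $k$, the iterate $z^{k+1}$ is obtained by solving the single linear system (2.5);*

*(ii) the whole sequence $\{z^k\}$ converges to a point $z^*=(0,x^*)$ with $x^*\in\mathcal S$, and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^\rho);$$

*(iii) for all large $k$, $\mu_{k+1}=\mu_k^r$ and $\|H(z^{k+1})\|\le2\|H(z^k)\|^r$.*

**Proof.** Let $N$, $\gamma$ and $p$ be given by Lemmas 4.2 and 4.3. Choose an integer $\nu>2N$ so large that $\beta:=(\nu-N)\exp(-2/\nu)$ satisfies

$$\beta>N,\qquad(1+\gamma)\beta>\nu. \tag{4.7}$$

This is possible because $\beta/\nu\to1$ as $\nu\to\infty$. We claim that a cycle with this fixed pair $(p,\nu)$ never ends if it begins with a sufficiently small smoothing parameter.

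Consider any execution of Step 3 in such a cycle. Put $\hat t=\hat\mu^{1/p}$, and $t_i=\mu_i^{1/p}$ for $k-m+1\le i\le k$. These $m$ iterates were generated in the current cycle, so they satisfy (2.3). Since $r^m\le\exp(2/m)\le\exp(2/\nu)$, we have $\mu_i\le\hat\mu^{\exp(-2/\nu)}$. Lemma 4.2(ii) and (4.4) give

$$\|x^i-\pi_\nu(t_i)\|=O(\mu_i^{\nu-N})=O(\hat\mu^\beta). \tag{4.8}$$

The ratios $t_{i+1}/t_i=\mu_i^{(r-1)/p}$ are at most $1/2$ when the smoothing parameter is small. Also $0<\hat t<t_k$. Hence the Lagrange coefficients

$$\lambda_i:=\prod_{j\ne i}\frac{\hat t-t_j}{t_i-t_j}$$

satisfy $|\lambda_i|\le\prod_{j\ne i}t_j/|t_i-t_j|\le2^{m-1}$. The degree of $\pi_\nu$ is less than $p\nu=m$, so interpolation reproduces it. By (4.8) and (4.4),

$$y-x(\hat\mu)=\sum_i\lambda_i\big(x^i-\pi_\nu(t_i)\big)+\pi_\nu(\hat t)-x(\hat\mu)=O(\hat\mu^\beta).$$

By (4.7), Lemma 4.2(i) applies to $y$. Since $G$ is Lipschitz on bounded sets,

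$$\|G(\hat z)\|=O(\|\hat x-x(\hat\mu)\|)=O(\hat\mu^{(1+\gamma)\beta})=o(\hat\mu^\nu).$$

Thus $\hat z$ satisfies (2.3). Since $m\ge2$, Lemma 4.4 applies to $z^{k-1}$, $z^k$ and $\hat z$, and gives (2.6). All thresholds used here depend only on $F$, $p$ and $\nu$. This proves the claim.

Suppose that there were infinitely many cycles. The pair $(p,\nu)$ occurs infinitely often in the list, and $\mu_k\to0$ by Theorem 3.1. By the claim, one of these cycles would never end, which is a contradiction. So there is a last cycle. Part (i) follows, and (iii) follows from (3.1).

For all large $k$, the test (2.6) gives $0<d_k\le1/2$ and $d_{k+1}\le d_k^\rho$. Hence $d_k\to0$ and $d_{k+1}/d_k\to0$. It follows that $\{z^k\}$ converges, and its limit $z^*$ is a zero of $H$ by Theorem 3.1. Moreover, $\sum_{j\ge k+2}d_j=o(d_{k+1})$, so

$$\|z^k-z^*\|=(1+o(1))\,d_{k+1}. \tag{4.9}$$

Together with $d_{k+2}\le d_{k+1}^\rho$, this proves (ii). $\square$

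In particular, for a fixed problem and starting point, $O(\log\log(1/\varepsilon))$ linear systems and evaluations suffice to reach $\|x^k-x^*\|\le\varepsilon$.

**Example 4.1** Let $l\ge3$ be odd, and let $F(x)=(x_2,\ 1-x_1,\ (1+x_1^2)x_3^l)$. The first two components form a monotone map of $(x_1,x_2)$, and the third increases in $x_3$. So $F$ is a $P_0$-function, although it is not monotone. The solution set is $[0,1]\times\{0\}\times\{0\}$. No solution is isolated or strictly complementary, and (4.1) fails near every solution for $b>1/l$. Theorem 4.1 applies for every such $l$.

The next proposition shows that smoothness, monotonicity and uniqueness alone are not enough. Its proof is the usual adversary argument for bisection; see Sikorski and Trojan [20] for results of this kind.

**Proposition 4.1** *Let $n=1$. Consider a deterministic rule that generates points $u_0,u_1,\dots$, where $u_l$ depends only on the values of $F$ and its derivatives at $u_0,\dots,u_{l-1}$. There is a monotone $C^\infty$ function $F$ for which (1.1) has a unique solution $x^*$ and $|u_l-x^*|\ge5^{-l}/10$ for all $l$.*

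**Proof.** Put $\varepsilon_l=2^{-l^2}$ and $I_0=[1,2]$. Set $F=-1$ to the left of $I_0$ and $F=1$ to its right.

Suppose that $F$ has been defined outside a closed interval $I_l$ of length $5^{-l}$ that contains none of $u_0,\dots,u_{l-1}$. Then $u_l$ is determined. Divide $I_l$ into five equal parts. The second or the fourth part has distance at least $5^{-l}/10$ from $u_l$; call it $I_{l+1}$. Let $F$ rise from $-\varepsilon_l$ to $-\varepsilon_{l+1}$ on the left part of $I_l\setminus I_{l+1}$, and from $\varepsilon_{l+1}$ to $\varepsilon_l$ on the right part. For this, use rescaled copies of a fixed nondecreasing $C^\infty$ step function that is constant near its endpoints.

Let $x^*$ be the common point of all $I_l$, and put $F(x^*)=0$. On $I_l\setminus I_{l+1}$, the $j$th derivative of $F$ is $O(\varepsilon_l5^{jl})$, which tends to zero for each fixed $j$. Hence $F$ is $C^\infty$. It is nondecreasing, negative to the left of $x^*$ and positive to the right. So $x^*$ is the unique solution, and the distance bound holds by construction. $\square$

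# 5 Quadratic Convergence and Finite Termination

The order in Theorem 4.1 depends on the problem. If $F$ is continuously differentiable, the order can be prescribed by reusing the factorization of the Newton matrix. Fix an integer $\rho\ge2$ and put $r:=\rho+1$.

**Algorithm 5.1** Proceed as in Algorithm 2.1, with these fixed values of $\rho$ and $r$ and with Steps 1–3 replaced as follows.

**Step 1** Take the next pair $(p,\nu)$. Set $L:=r\nu+1$, $m:=pL$ and $K:=L+\nu m$.

**Step 2** Perform Step 2 of Algorithm 2.1, with two repetitions instead of $m$.

**Step 3** Set $\hat\mu:=\mu_k^r$ and factorize $V:=G_x(z^k)$. For $i=0,\dots,m-1$, set $\tau_i:=\mu_k+i\mu_k^\nu$, and let $u^i$ be the result of applying the map

$$u\mapsto u-V^{-1}G(\tau_i,u) \tag{5.1}$$

$K$ times to $x^k$. Let $Y$ be the polynomial of degree less than $m$ with $Y(\tau_i^{1/p})=u^i$ for all $i$. Set $\hat x:=Y(\hat\mu^{1/p})$ and $\hat z:=(\hat\mu,\hat x)$.

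This algorithm is well-defined by Lemmas 2.1 and 2.2. It satisfies $\mu_k\downarrow0$ and (3.1) by construction.

**Theorem 5.1** *Let $F$ be a continuously differentiable $P_0$-function, and suppose that Assumptions 3.1 and 4.1 hold. Then Algorithm 5.1 has only finitely many cycles. For all large $k$, an iteration uses one Jacobian, one factorization, and a number of back-substitutions and values of $F$ that does not depend on $k$. The whole sequence converges to a point $z^*=(0,x^*)$ with $x^*\in\mathcal S$, and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^\rho),\qquad\|H(z^{k+1})\|=O(\|H(z^k)\|^{\rho+1}).$$

*In particular, the convergence is $Q$-quadratic.*

**Proof.** The Jacobian $F'$ is Hölder continuous, with some exponent $\eta\in(0,1]$, on a ball that contains a fixed neighborhood of the path for small $\mu$. This is clear in case (B). In case (A), the modulus of continuity of $F'$ on a closed ball is definable and tends to zero, so Lemma 4.1(i) applies. Using the bound on the second derivatives of $\phi$, we obtain

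$$\|G_x(\tau,u)-G_x(\mu,x)\|=O\big(\mu^{-1}(|\tau-\mu|+\|u-x\|)^\eta\big) \tag{5.2}$$

for $u,x$ in this ball and $\tau\in[\mu,2\mu]$.

Let $p$ be given by Lemma 4.3. Choose an integer $\nu>2N$ with $\eta(\nu-N)>n+2$. Consider Step 3 in a cycle with this pair, and let $\mu:=\mu_k$ be small.

The point $x^k$ satisfies (2.3), so it is close to the path by Lemma 4.2(ii), and $\|G(\tau_i,x^k)\|=O(\mu^\nu)$. Applying Lemma 4.2(ii) at $\tau_i$ gives

$$\|x^k-x(\tau_i)\|=O(\mu^{\nu-N}).$$

The map (5.1) fixes $x(\tau_i)$. On the ball with center $x(\tau_i)$ and radius $\|x^k-x(\tau_i)\|$, Lemma 2.1 and (5.2) bound the norm of its derivative by $O(\mu^{\eta(\nu-N)-n-1})$. This is at most $\mu$ when $\mu$ is small. Hence $\|u^i-x(\tau_i)\|\le\mu^K$. With $t_i:=\tau_i^{1/p}$, (4.4) yields

$$u^i=\pi_K(t_i)+O(\mu^K). \tag{5.3}$$

Put $t=\mu^{1/p}$ and $\hat t=\hat\mu^{1/p}$. The points $t_i$ and $\hat t$ lie in $[0,2t]$, and distinct nodes $t_i$ differ by at least a positive constant times $t\mu^{\nu-1}$. The Lagrange coefficients at $\hat t$ are therefore $O(\mu^{-\nu m})$. So the errors in (5.3) change $Y(\hat t)$ by $O(\mu^{K-\nu m})=O(\mu^L)$.

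By the remainder formula, interpolating the fixed polynomial $\pi_K$ at $m$ nodes in $[0,2t]$ has error $O(t^m)=O(\mu^L)$ at $\hat t$. Finally, $\pi_K(\hat t)=x(\hat\mu)+O(\hat\mu^K)$. Altogether,

$$\|G(\hat z)\|=O(\|\hat x-x(\hat\mu)\|)=O(\mu^L)=O(\mu\hat\mu^\nu).$$

Thus $\hat z$ satisfies (2.3) for small $\mu$, and Lemma 4.4 gives (2.6).

A cycle with this pair therefore never ends if it begins with a sufficiently small smoothing parameter. As in the proof of Theorem 4.1, there is a last cycle, the sequence converges, and (4.9) holds. The rates follow from (2.6), (4.9) and (3.1). In the last cycle, Step 3 uses the fixed number $mK$ of back-substitutions. $\square$

We finally return to the LCP, where $F(x)=Mx+q$. Following the projection technique of Ye [25], define

$$\mathcal A_k:=\{x:\ x_i=0\text{ whenever }x_i^k\le d_k,\quad F_i(x)=0\text{ whenever }F_i(x^k)\le d_k\}.$$

If this affine set is nonempty, let $\tilde x^k$ be the orthogonal projection of $x^k$ onto it. Computing $\tilde x^k$ is one linear least-squares problem.

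**Theorem 5.2** *Let $F(x)=Mx+q$. Suppose that $M$ is a $P_0$-matrix and $\mathcal S$ is nonempty and bounded, or that $M$ is positive semidefinite and $\mathcal S$ is nonempty. Then the conclusions of Theorems 4.1 and 5.1 hold. For either algorithm and all large $k$, the point $\tilde x^k$ is defined and is an exact solution of the LCP.*

**Proof.** Assumptions 3.1 and 4.1(A) hold, so both theorems apply. By (4.9) and (2.6), $\|x^k-x^*\|=o(d_k)$, and $d_k\to0$. For large $k$, it follows that $x_i^k\le d_k$ if and only if $x_i^*=0$. Likewise, $F_i(x^k)\le d_k$ if and only if $F_i(x^*)=0$.

Hence $x^*\in\mathcal A_k$, and so $\|\tilde x^k-x^*\|\le\|x^k-x^*\|\to0$. The zero components of $(x^*,F(x^*))$ are also zero in $(\tilde x^k,F(\tilde x^k))$, and the positive ones stay positive for large $k$. Thus $\tilde x^k\in\mathcal S$. $\square$

For finite termination it suffices to compute and test $\tilde x^k$ along any infinite set of iterations, for example when $k$ is a power of two.

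# 6 Conclusions

For subanalytic, locally Lipschitz $P_0$-functions, a nonempty bounded solution set is enough for superlinear convergence with eventually one linear system per iteration. For monotone functions of this class, solvability is enough. If $F$ is also continuously differentiable, reusing one factorization per iteration gives quadratic convergence, and for the LCP a projection step gives finite termination. This answers the question of [11] for the variants considered here, and extends the answer to nonlinear problems with no Lipschitzian error bound.

Two questions remain open. We do not know whether a single linear system per iteration can give a problem-independent order on the whole subanalytic class. We also do not know whether Assumption 4.1(B) can be extended to nonmonotone $P_0$-functions with multiple solutions.

# References

[1] Bierstone, E. and Milman, P. D., Semianalytic and subanalytic sets, *Publ. Math. IHÉS*, 67 (1988), 5–42.

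[2] Bolte, J., Daniilidis, A. and Lewis, A., Tame functions are semismooth, *Math. Program.*, 117 (2009), 5–19.

[3] Chen, B. and Harker, P. T., A non-interior-point continuation method for linear complementarity problems, *SIAM J. Matrix Anal. Appl.*, 14 (1993), 1168–1190.

[4] Dan, H., Yamashita, N. and Fukushima, M., A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions, *Math. Oper. Res.*, 27 (2002), 743–753.

[5] van den Dries, L. and Miller, C., Geometric categories and o-minimal structures, *Duke Math. J.*, 84 (1996), 497–540.

[6] Facchinei, F., Fischer, A. and Herrich, M., An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions, *Math. Program.*, 146 (2014), 1–36.

[7] Facchinei, F. and Kanzow, C., Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM J. Control Optim.*, 37 (1999), 1150–1161.

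[8] Facchinei, F. and Pang, J.-S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[9] Fiacco, A. V. and McCormick, G. P., *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[10] Fischer, A., Herrich, M., Izmailov, A. F. and Solodov, M. V., Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions, *Comput. Optim. Appl.*, 63 (2016), 425–459.

[11] Huang, Z.-H., Qi, L. and Sun, D., Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, *Math. Program.*, 99 (2004), 423–441.

[12] Huang, Z.-H., Zhang, L. and Han, J., A hybrid smoothing-nonsmooth Newton-type algorithm yielding an exact solution of the $P_0$-LCP, *J. Comput. Math.*, 22 (2004), 797–806.

[13] Kanzow, C., Some noninterior continuation methods for linear complementarity problems, *SIAM J. Matrix Anal. Appl.*, 17 (1996), 851–868.

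[14] Lee, C.-p. and Wright, S. J., Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470, 2026.

[15] Leykin, A., Verschelde, J. and Zhao, A., Newton's method with deflation for isolated singularities of polynomial systems, *Theoret. Comput. Sci.*, 359 (2006), 111–122.

[16] Miller, C., Expansions of the real field with power functions, *Ann. Pure Appl. Logic*, 68 (1994), 79–94.

[17] Morgan, A. P., Sommese, A. J. and Wampler, C. W., A power series method for computing singular solutions to nonlinear analytic systems, *Numer. Math.*, 63 (1992), 391–409.

[18] Qi, L., Sun, D. and Zhou, G., A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Program.*, 87 (2000), 1–35.

[19] Ravindran, G. and Gowda, M. S., Regularization of $P_0$-functions in box variational inequality problems, *SIAM J. Optim.*, 11 (2001), 748–760.

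[20] Sikorski, K. and Trojan, G. M., Asymptotic near optimality of the bisection method, *Numer. Math.*, 57 (1990), 421–433.

[21] Smale, S., Algorithms for solving equations, in *Proceedings of the International Congress of Mathematicians*, American Mathematical Society, Providence, 1987, pp. 172–195.

[22] Stoer, J., Wechs, M. and Mizuno, S., High order infeasible-interior-point methods for solving sufficient linear complementarity problems, *Math. Oper. Res.*, 23 (1998), 832–862.

[23] Sun, J. and Huang, Z.-H., A smoothing Newton algorithm for the LCP with a sufficient matrix that terminates finitely at a maximally complementary solution, *Optim. Methods Softw.*, 21 (2006), 597–615.

[24] Tseng, P., Error bounds and superlinear convergence analysis of some Newton-type methods in optimization, in *Nonlinear Optimization and Related Topics*, Di Pillo, G. and Giannessi, F., eds., Kluwer, 2000, pp. 445–462.

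[25] Ye, Y., On the finite convergence of interior-point algorithms for linear programming, *Math. Program.*, 57 (1992), 325–335.
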